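# The Price of Inherited Rewards in Online Sparse Ratio Decision

Claude

*Autonomous unpublished manuscript*

**Abstract.** To decide how strongly each client's model is pruned, the federated framework FedLPS uses a bandit algorithm, P-UCBV, in which every pull splits the chosen interval and both parts keep its reward list. We ask what such a policy can learn. Because the lists form a branching random walk, P-UCBV converges to the arm with the largest entropic value-at-risk, adjusted for elimination, and can suffer linear regret. Equal noise on all arms removes this bias but leaves a severe obstruction. For $K$ Gaussian arms and horizon $T\ge K^2$, the best worst-case regret over all fixed indices that depend on a list's length and increase with its average is $\Theta(T\log K/\log^3T)$. The proof rests on a Prékopa–Leindler inequality for branching random walks killed at arbitrary barriers. In contrast, keeping only the last reward of each list attains the minimax rate $\Theta(\sqrt{KT})$ under the same splitting rule.

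## I. Introduction

Sparse federated learning assigns each device a sparse ratio, whose effect on accuracy and cost must be learned during training. Xue et al. [1] treat this as a bandit problem on $[0,1)$. Their algorithm P-UCBV combines a tree partition [2] with a variance-aware confidence bound [3]. Their convergence theorem concerns gradient descent, and the regret of the bandit is not analyzed.

P-UCBV has two features that interact. (1) **Immediate splitting:** an interval is cut at the sampled point whenever it is pulled. (2) **Inherited rewards:** both parts are scored using the rewards collected along their ancestry. Adaptive discretization methods also use inheritance, but they split only when the sampling error has fallen to the scale of the cell [4]. With immediate splitting, a lucky reward is copied at once, and the policy can select among exponentially many histories of the same arm.

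This raises the question of what the policy optimizes, and whether a better exploration bonus can repair it. The main contributions are as follows.

- We identify the objective of P-UCBV, including its variance term and elimination rule, and give a two-arm instance with regret $(0.4-o(1))T$ (Theorem 1).
- We prove that every fixed index increasing in the inherited average has worst-case regret $\Omega(T\log K/\log^3T)$, even when tuned to the horizon (Theorem 2). A bonus inversely proportional to the list length matches this bound (Theorem 3).
- We show that discarding the inherited rewards gives regret at most $10\sqrt{KT}$ (Theorem 4). For Lipschitz means, the two rates become $T\log\log T/\log^3T$ and $T^{2/3}$ (Corollary 1).

## II. Preliminaries and Problem Formulation

**Split-on-Pull Policies.** The space $[0,1)$ is initially partitioned into $I$ intervals, called cells, with empty reward lists. In each round $r\le T$, the policy pulls a cell of largest index, plays a uniform point $s_r$ of it, and observes a reward. The cell is cut at $s_r$ into two children. Each child receives the parent's list with the new reward appended. Empty lists have index $+\infty$, and ties are broken arbitrarily.

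**Indices.** Let a list have length $h$, average $\bar g$ and empirical variance $\bar\sigma^2$. We consider three kinds of index.

The *P-UCBV index* is
$$\bar g+\sqrt{\frac{\rho(\bar\sigma^2+2)\ell_r}{4(h+1)}},\qquad \ell_r=\max\{0,\log(\xi^22^{-r}/I_r^2)\}.\tag{1}$$
Here $\rho>0$ is constant, $\xi$ is proportional to $T$, and $I_r$ is the current number of cells. We take the positive part because the logarithm in [1] eventually becomes negative. P-UCBV also *eliminates* one child when the accuracy gain is below a threshold.

An *averaging index* is any real function $J(h,\bar g)$ that is strictly increasing in $\bar g$. It may depend on $T$ and on the initial partition, but not on the round. This includes $\bar g+b(h)$ for every bonus function $b$.

The *last-reward index* is the last entry of the list. If [1] is instead read as giving each child only the new reward, all bonuses in (1) coincide and this index results.

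**Rewards and Regret.** If $f(s)$ is the mean reward at $s$, the regret is $\mathcal R_T=T\sup f-\mathbb E\sum_r f(s_r)$. We use two assumptions.

**Assumption 1 (Banded Rewards).** *The space consists of $K$ intervals, called arms, each cut into $m$ initial cells, so $I=Km$. Pulls of arm $k$ give independent copies of $(X_k,W_k)$, where $X_k$ is the reward and $W_k\in\{1,2\}$ is the number of retained children.*

**Assumption 2 (Equal Noise).** *There is no elimination. The reward at $s$ is $f(s)\in[0,1]$ plus independent standard Gaussian noise.*

We write $\mu_k=\mathbb EX_k$, $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$. The symbols $\zeta,\varphi,\Phi$ denote a standard Gaussian variable, its density and its distribution function. Positive absolute constants $c,C$ may change between lines.

**Classical Tools.** We use the following results.

- *Prékopa–Leindler inequality* [5]. If $t\in(0,1)$ and nonnegative measurable functions satisfy $w''((1-t)y+ty')\ge w(y)^{1-t}w'(y')^t$ for all $y,y'$, then $\int w''\ge(\int w)^{1-t}(\int w')^t$. Primes never denote derivatives in this paper.
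- *Harris's inequality.* Increasing events of independent real variables are positively correlated.
- *Cramér–Chernoff theorem.* For the average $\bar X_h$ of bounded i.i.d. variables, $\mathbb P(\bar X_h\ge\theta)^{1/h}$ is at most $\inf_{\lambda\ge0}\mathbb Ee^{\lambda(X-\theta)}$ and converges to it.

## III. The Branching Framework

### A. Overview

Each initial cell is the root of a tree of potential descendants. We draw all split points and rewards in advance, so the policy only reveals them. Roots have generation $|u|=1$, and $w\le u$ means that $w$ is $u$ or an ancestor of $u$.

Under Assumption 2, let $\zeta_u$ be the noise at $u$ and $V(u)=\sum_{w\le u}\zeta_w$. A *barrier* is a sequence $a=(a_h)_{h\ge1}$ in $[-\infty,\infty]$. A node $u$ is *$a$-alive* if $V(w)\ge a_{|w|}$ for all $w\le u$. For one tree, define:

- $S_H(a)$, the probability that some node of generation $H$ is alive.
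- $\Psi_H(a,q)$, the probability that some alive node of generation at most $H$ is marked, when nodes are marked independently with probability $q$.

If $Z$ counts the alive nodes up to generation $H$, then $\Psi_H(a,q)=1-\mathbb E(1-q)^Z$. This is concave in $q$ and vanishes at $q=0$.

Put $v=\sqrt{2\log2}$. Let $F_\varepsilon(x)=\lim_HS_H(a)$ for the barrier $a_h=(v-\varepsilon)h-x$. This is the survival probability with head start $x$. Gantert, Hu and Shi [6, Theorem 1.2] proved
$$\log F_\varepsilon(0)\sim-\pi\sqrt{v/(2\varepsilon)}\qquad(\varepsilon\downarrow0).\tag{2}$$
Their process consists of two copies of our tree, which changes the probability by a factor of at most two.

### B. Level Sets

Consider an averaging or last-reward index without elimination. A node $u$ *passes* level $\theta$ if the children of every $w\le u$ have index at least $\theta$. The *level set* $\mathcal C(\theta)$ consists of the roots and the children of passing nodes. A tree with $Z$ passing nodes contributes $1+2Z$ cells to it.

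**Lemma 1.** *For every $\theta$, the policy pulls no cell outside $\mathcal C(\theta)$ until it has pulled all of $\mathcal C(\theta)$.*

*Proof.* While all previous pulls lie in $\mathcal C(\theta)$, an available cell belongs to $\mathcal C(\theta)$ exactly when its index is at least $\theta$. If $\mathcal C(\theta)$ has an unpulled cell, the first unpulled cell on its ancestral path is available and belongs to $\mathcal C(\theta)$. ∎

### C. Interpolation of Barriers

An arbitrary index produces an arbitrary barrier, for which explicit asymptotics are unavailable. The following inequality replaces them.

**Lemma 2.** *Let $a_h,a'_h<\infty$ for $h\le H$, let $t\in(0,1)$ and $q\in[0,1]$, and put $a''=(1-t)a+ta'$. Then*
$$\Psi_H(a'',q^{1-t})\ge\Psi_H(a,q)^{1-t}S_H(a')^t,\tag{3}$$
$$S_H(a'')\ge S_H(a)^{1-t}S_H(a')^t.\tag{4}$$

*Proof.* Let $G_q(z)=q+(1-q)z(2-z)$, which is nondecreasing on $[0,1]$, and put $s=1-t$.

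**For one branching step**, we claim that for $z,z'\in[0,1]$,
$$G_{q^s}(z^sz'^t)\ge G_q(z)^sG_0(z')^t.\tag{5}$$
Two applications of the AM–GM inequality give
$$2-z^sz'^t\ge s(2-z)+t(2-z')\ge(2-z)^s(2-z')^t.$$
With $A=G_0(z)$ and $A'=G_0(z')$, it follows that $G_0(z^sz'^t)\ge A^sA'^t$. The pairs $(q+A-qA,\,qA)$ and $(q,A)$ have equal sums, and $qA\le\min(q,A)$. Concavity of $x^s$ therefore gives $(q+A-qA)^s\le q^s+(1-q^s)A^s$. Multiplying by $A'^t\le1$ proves (5).

**For the whole tree**, given $(a,q,\iota)$ with $\iota\in\{0,1\}$, define $p_{H+1}\equiv\iota$ and
$$p_h(x)=\int\varphi(y-x)\,\mathbf 1\{y\ge a_h\}\,G_q(p_{h+1}(y))\,dy.$$
Conditioning on the root shows that $p_1(0)=\Psi_H(a,q)$ if $\iota=0$, and that $p_1(0)=S_H(a)$ if $(q,\iota)=(0,1)$. Let $p'$ and $p''$ correspond to $(a',0,1)$ and $(a'',q^s,\iota)$. We claim
$$p''_h(sx+tx')\ge p_h(x)^sp'_h(x')^t\quad\text{for all }x,x'.$$
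This holds for $h=H+1$. If it holds for $h+1$, then (5) and the log-concavity of $\varphi$ show that the three integrands satisfy the Prékopa–Leindler hypothesis. Hence it holds for $h$. Taking $h=1$ and $x=x'=0$ proves both inequalities. ∎

## IV. Further Analysis

### A. Objective of P-UCBV

Define
$$\gamma_k=\inf_{\lambda>0}\lambda^{-1}\log\mathbb E\big[W_ke^{\lambda X_k}\big].$$
Without elimination, $\gamma_k$ is the entropic value-at-risk of $X_k$ at level $1/2$ [7]. As an objective to be maximized, it favors noisy arms.

**Theorem 1.** *Let Assumption 1 hold with fixed $K,m$ and rewards in $[0,1]$. Suppose $\gamma_k$ has a unique maximizer $k^*$. As $T\to\infty$, the fraction of rounds that P-UCBV spends on $k^*$ tends to one in probability.*

*The same holds for any deterministic schedule $\ell_r\ge0$ such that $\ell_r\to\infty$ for each fixed $r$ and $\max_{\delta T\le r\le T}\ell_r=o(\log T)$ for each $\delta>0$.*

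*Proof.* The schedule in (1) has both properties uniformly over outcomes, since $1\le I_r\le I+r$.

**Counting cells.** Fix a tree of arm $k$, and let $n_h(\theta)$ be the expected number of its cells whose list has length $h$ and average at least $\theta$. Applying the Cramér–Chernoff theorem to the law of $X_k$ biased by $W_k$ gives
$$n_h(\theta)^{1/h}\to\inf_{\lambda\ge0}\mathbb E\big[W_ke^{\lambda(X_k-\theta)}\big].$$
If $\theta>\gamma_k$, the limit is below one. Almost surely, only finitely many cells then have average at least $\theta$.

If $\theta<\gamma_k$ and $\mathbb EW_k>1$, the limit exceeds one, so $n_h(\theta)>1$ for some $h$. Successive blocks of $h$ rewards with average at least $\theta$ form a supercritical Galton–Watson process. With positive probability, there is thus an infinite ray whose averages have lower limit at least $\theta$. This property ignores initial segments, and the generation sizes tend to infinity, so such a ray exists almost surely. If $W_k\equiv1$, then $\gamma_k=\mu_k$ and the law of large numbers gives the same conclusion.

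**Initial exploration.** Fix $h$ and put $b_r=\sqrt{\rho\ell_r/(2h+2)}$. Lists of length at most $h$ have index at least $b_r$. Since $\bar\sigma^2\le1/4$, lists longer than $2h$ have index at most $1+3b_r/4$. For large $T$, we have $b_r>4$ throughout the first $I2^{2h+1}$ rounds. Fewer than $I2^{2h+1}$ cells have lists of length at most $2h$. Hence all cells with lists of length at most $h$ are pulled within these rounds.

**Combining the two facts.** Choose $\max_{k\ne k^*}\gamma_k<\theta-\eta<\theta<\gamma_{k^*}$. Almost surely, arm $k^*$ has a ray whose averages are at least $\theta$ beyond some length $h$. After the initial exploration for this $h$, a cell of index at least $\theta$ is always available.

A cell subsequently pulled in another arm must have average at least $\theta-\eta$ or bonus at least $\eta$. There are finitely many cells of the first kind. After round $\delta T$, cells of the second kind have lists of length $o(\log T)$, so there are $T^{o(1)}$ of them. Letting $T\to\infty$ and then $\delta\to0$ finishes the proof. ∎

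For example, let one arm always pay $0.9$, and let the other pay $0$ or $1$ with equal probability. Suppose only that reward $1$ does not trigger elimination. The values of $\gamma$ are $0.9$ and $1$. P-UCBV therefore settles on the second arm, and $\mathcal R_T=(0.4-o(1))T$.

### B. Regret Lower Bound

Under Assumptions 1 and 2, $\gamma_k=\mu_k+v$, so $\gamma$ ranks the arms correctly. The remaining issue is how small a gap the policy can detect. We first bound how quickly any search can accumulate noise, following the method of [8], [9].

**Lemma 3.** *Let $D\ge1$ and $\varepsilon=1/(25D^2)$. Suppose a search adaptively inspects at most $n$ nodes of a forest, each non-root node after its parent. The probability that it finds a node with $V(u)\ge D+(v-\varepsilon)|u|$ is at most $2ne^{-D}$.*

*Proof.* Put $\lambda=v-\varepsilon>1$, $Y(u)=V(u)-\lambda|u|$ and $g(y)=e^{\lambda y}(2+\cos(y/D))$. For $0\le y\le D$,
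$$2\,\mathbb Eg(y+\zeta-\lambda)=e^{(v^2-\lambda^2)/2}e^{\lambda y}\Big(2+e^{-1/(2D^2)}\cos\frac yD\Big)\le e^{v\varepsilon}\Big(1-\frac1{20D^2}\Big)g(y)\le g(y),$$
where we used $\cos(y/D)\ge1/2$ and $v<5/4$.

In one tree, kill nodes with $Y<0$ and freeze nodes with $Y\ge D$. The sum of $g(Y)$ over current and frozen nodes is a supermartingale with expectation at most $g(0)/2=3/2$. A frozen node contributes at least $e^D$. Thus, with probability at most $2e^{-D}$, some path reaches $D$ without going below zero. Call such a tree exceptional.

Suppose an inspected node has $Y(u)\ge D$. On its path, including the initial value zero, take the node immediately after a minimum of $Y$. That node was inspected and its subtree is exceptional. When a node is selected, its subtree is independent of everything seen before, so a union bound applies. ∎

**Theorem 2.** *There are constants $c_0,c>0$ such that the following holds under Assumption 2 for large $T$. Let $2\le2m\le I\le T/4$ and $\Delta=c_0\log(I/m)/\log^3T$. Suppose $f\le\Delta$ on $m$ initial cells and $f=0$ on the others. Then every averaging index plays in those other cells at least $cT$ times in expectation.*

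*In particular, if Assumption 1 also holds, the means $(\Delta,0,\dots,0)$ give*
$$\mathcal R_T\ge c\,c_0\,\frac{T\log K}{\log^3T}.$$

*Proof.* Put $L=\log T$, $N=\lfloor T/8\rfloor$, $D=2L$ and $\varepsilon=1/(100L^2)$. Call the first $m$ trees favored. For a level $\theta$, define
$$a_h=h\inf\{x:J(h,x)\ge\theta\}-\Delta h.$$
Almost surely, passing nodes in favored trees are $a$-alive. In the other trees, the passing nodes are exactly those alive for the barrier $a_h+\Delta h$.

**Choosing the level.** In the first $N$ generations of the favored trees, consider the $N$th largest of the values $\min_{w\le u}J(|w|,\Delta+V(w)/|w|)$. This variable has no atoms, since $J(h,\cdot)$ is injective. Let $\theta$ be a median of it. The favored trees then contain at least $N$ nodes that are $a$-alive with probability exactly $1/2$.

**Bounding the barrier.** In the favored trees, inspect the roots and the children of alive nodes in order of generation. Stop when $N$ alive nodes are found or no node remains. This takes at most $m+2N\le T$ inspections.

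Let $\tau$ be the largest generation of an alive node found, with $\tau=0$ if there is none. Let $H\ge1$ be the largest integer with $\mathbb P(\tau\ge H)\ge1/8$. With probability at least $3/8$, there are $N$ alive nodes in the first $H$ generations. Since $\frac38(1-e^{-1})>\frac15$, a union bound over the trees gives
$$\Psi_H(a,1/N)\ge1/(5m).\tag{6}$$
The event in Lemma 3 has probability at most $2/T<1/8$. Some outcome with $\tau\ge H$ avoids it, and therefore
$$a_h\le D+(v-\varepsilon)h\qquad(h\le H).\tag{7}$$

**Surviving a faster barrier.** Put $a'_h=a_h+\varepsilon h/2$. We claim that
$$S_H(a')\ge e^{-C_1L}\tag{8}$$
for an absolute constant $C_1$, independent of $J$ and $\Delta$.

Let $j=\min(H,\lceil L\rceil)$, and write $V_h$ for the sums along one fixed path. By symmetry and a union bound, this path is $a$-alive through generation $j$ with probability $p\ge1/(8m2^j)\ge e^{-CL}$.

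Let $E=\{V_h\ge a_h+h\text{ for all }h\le j\}$. If the first $j$ increments had mean one, $E$ would have probability $p$. The corresponding likelihood ratio has second moment $e^j$, so Cauchy–Schwarz gives $\mathbb P(E)\ge p^2e^{-j}$. This proves (8) when $H=j$.

Otherwise $j\ge L$, and so $4j\ge D+vj$. Harris's inequality gives
$$\mathbb P(E,\ V_j\ge4j)\ge p^2e^{-j}\,\mathbb P(\zeta\ge4)^j\ge e^{-CL}.$$
Independently, with probability at least $F_{\varepsilon/2}(0)$, the path has an infinite continuation with $V_h-V_j\ge(v-\varepsilon/2)(h-j)$. By (2), this probability is at least $e^{-CL}$. By (7), the continuation stays above $a'$ through generation $H$. This proves (8).

**Interpolating.** Set $t=\log(I/m)/((C_1+1)L)\in(0,1)$ and $c_0=1/(200(C_1+1))$. Then $\Delta=t\varepsilon/2$, so $a''=(1-t)a+ta'$ is the barrier of the unfavored trees. Concavity in $q$, together with (3), (6) and (8), gives
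$$\Psi_H(a'',1/N)\ge N^{-t}\Psi_H(a'',N^{t-1})\ge\frac{e^{-(C_1+1)tL}}{5m}=\frac1{5I}.$$

**Counting pulls.** Let $Z$ count the passing nodes in the unfavored trees, of which there are at least $I/2$. Then
$$\mathbb E\min(Z,N)\ge N\,\mathbb E\big[1-(1-1/N)^Z\big]\ge N(1-e^{-1/10}).$$
Independently of $Z$, with probability at least $1/2$, the favored trees contribute at most $m+2N\le T/2$ cells to $\mathcal C(\theta)$. On that event, Lemma 1 forces at least $\min(Z,T/2)$ pulls in unfavored trees. ∎

### C. Matching Upper Bound

Inequality (4) converts the logarithmic estimate (2) into a sharp survival threshold.

**Lemma 4.** *For small $\varepsilon>0$, there is a unique $x(\varepsilon)$ with $F_\varepsilon(x(\varepsilon))=1/2$. The function $x(\cdot)$ is convex and satisfies $c_2\varepsilon^{-1/2}\le x(\varepsilon)\le C_2\varepsilon^{-1/2}$. For $y\ge0$,*
$$F_\varepsilon(x(\varepsilon)-y)\le e^{-y/12},\qquad 1-F_\varepsilon(x(\varepsilon)+y)\le Ce^{-y}.$$

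*Proof.* Write $F=F_\varepsilon$. Conditioning on the root gives
$$F(x)=\mathbb E\big[\mathbf 1\{U\ge0\}G_0(F(U))\big],\qquad U=x+\zeta-v+\varepsilon.\tag{9}$$
Thus $F$ is a Gaussian smoothing of a nonconstant monotone function, so it is continuous and strictly increasing. It tends to zero at $-\infty$. Its limit at $+\infty$ is a positive fixed point of $G_0$, hence one. This defines $x(\varepsilon)$. By (4), $F_\varepsilon(x)$ is jointly log-concave in $(\varepsilon,x)$, so the epigraph of $x(\cdot)$ is convex.

For $x,z\ge0$, equation (9) implies
$$F(x)\ge\Phi(-3)F(x+1),\qquad 1-F(x+2+z)\le(1-F(x))^2+\Phi(-z).\tag{10}$$
Iterating the first inequality and using (2) gives $x(\varepsilon)\ge c_2\varepsilon^{-1/2}$.

**For the left tail**, the second inequality with $z=2$ gives $F(x(\varepsilon)+4)\ge0.7$. Since $\log1.4>1/3$, log-concavity gives the stated bound. Taking $y=x(\varepsilon)$ and using (2) gives $x(\varepsilon)\le C_2\varepsilon^{-1/2}$.

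**For the right tail**, put $p_j=\frac12(0.6)^{2^j}$ and $z_j=2\sqrt{\log(1/p_j)}$. Then $p_j^2+\Phi(-z_j)\le2p_j^2=p_{j+1}$. Iterating (10) from $x(\varepsilon)+4$ gives $1-F(x(\varepsilon)+C2^{j/2})\le p_j$, which implies the stated bound. ∎

**Theorem 3.** *There is a constant $\beta>0$ such that, under Assumptions 1 and 2 with $m=1$, $2\le K\le\sqrt T$ and large $T$, the index $\bar g+(\beta\log T)/h$ has*
$$\mathcal R_T\le C\,\frac{T\log K}{\log^3T}.$$

*Proof.* Put $B=\beta\log T$ and choose $\varepsilon_0$ with $x(\varepsilon_0)=B$. Lemma 4 gives $c_2^2\le\varepsilon_0B^2\le C_2^2$ and $x(4C_2^2/B^2)\le B/2$. By convexity, for $0\le\delta\le\varepsilon_0/2$,
$$x(\varepsilon_0+\delta)\le B-cB^3\delta,\qquad x(\varepsilon_0-\delta)\ge B+cB^3\delta.\tag{11}$$
Using (2), fix $\beta$ so small that $e^{vB}\le T^{1/8}$ and $F_{\varepsilon_0/2}(0)\ge T^{-1/8}$.

For real $\varepsilon$, let $Z_k(\varepsilon)$ count the nodes of tree $k$ alive for the barrier $(v-\varepsilon)h-B$. At level $\theta$, this tree has $Z_k(\mu_k+v-\theta)$ passing nodes. Let $*$ be a best arm, and define
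$$\eta=\inf\{\delta\ge0:Z_*(\varepsilon_0+\delta)=\infty\},\qquad \eta'=\inf\Big\{\delta\ge0:\sum_kZ_k(\varepsilon_0-\delta)\le T^{3/4}\Big\}.$$
For $\delta>\eta$, the set $\mathcal C(\mu^*+v-\varepsilon_0-\delta)$ is infinite, so it contains every pull by Lemma 1. Taking $\delta$ close to $\eta$ shows that arms with $\Delta_k>\eta+\eta'$ receive at most $K+2T^{3/4}$ pulls in total. Hence
$$\mathcal R_T\le K+2T^{3/4}+T\,\mathbb E\min(1,\eta)+T\,\mathbb E\min(1,\eta').\tag{12}$$

**Bounding $\eta$.** Lemma 4 and (11) give $\mathbb P(\eta>\delta)\le Ce^{-cB^3\delta}$ for $\delta\le\varepsilon_0/2$. At the endpoint, this is $O(T^{-c})$. Thus $\mathbb E\min(1,\eta)\le CB^{-3}$.

**Bounding $\eta'$.** For $\varepsilon\in[\varepsilon_0/2,\varepsilon_0]$ and $n\ge1$, we first show
$$\mathbb P(Z_k(\varepsilon)\ge n)\le F_\varepsilon(B+1)+e^{-cnF_\varepsilon(0)}.\tag{13}$$
Condition on the alive set being a given finite set of size at least $n$, and on its increments. It has at least $n$ killed children. Their increments are independent, each conditioned to lie below some $z\le v$. Each therefore misses the barrier by at most one with probability
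$$1-\Phi(z-1)/\Phi(z)\ge1-\Phi(v-1)/\Phi(v)>0,$$
by log-concavity of $\Phi$. With head start $B+1$, such a child is alive and has an infinite alive continuation with probability at least $F_\varepsilon(0)$. These trials are independent. Since $Z_k(\varepsilon)=\infty$ also implies survival with head start $B+1$, (13) follows.

Take $n=T^{1/4}$ and sum over the arms. The last term in (13) is at most $e^{-cT^{1/8}}$, so Lemma 4 and (11) give
$$\mathbb P(\eta'>\delta)\le CKe^{-cB^3\delta}\qquad(0\le\delta\le\varepsilon_0/2).$$
After decreasing $c$, monotonicity extends this to $\delta\le2\varepsilon_0$. A Chernoff bound with parameter $v$ gives
$$\mathbb EZ_k(-\varepsilon_0)\le e^{vB}\sum_{h\ge1}e^{-v\varepsilon_0h}\le CT^{1/8}B^2.$$
By Markov's inequality, $\mathbb P(\eta'>2\varepsilon_0)\le CT^{-1/8}B^2$. Integrating the tail yields $\mathbb E\min(1,\eta')\le CB^{-3}\log K$. Substitution into (12) finishes the proof. ∎

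### D. Removing Inheritance

Theorem 2 shows that refining the initial partition does not rescue an averaging index. For the last-reward index, refinement attains the order $\sqrt{KT}$, which is optimal among all bandit algorithms [10].

**Theorem 4.** *Under Assumptions 1 and 2 with $K\le T$ and $m=\lceil\sqrt{T/K}\rceil$, the last-reward index has $\mathcal R_T\le10\sqrt{KT}$.*

*Proof.* In each tree of arm $k$, the level set $\mathcal C(\theta)$ is a Galton–Watson tree. A cell has two children with probability $p=\Phi(\mu_k-\theta)$ and none otherwise. The extinction probability is $(1-p)/p$ for $p>1/2$, and the expected size is $1/(1-2p)$ for $p<1/2$.

Let $\eta$ be the infimum of those $\delta>0$ for which $\mathcal C(\mu^*-\delta)$ is infinite. Considering the $m$ trees of a best arm gives
$$\mathbb P(\eta>\delta)\le\big(\Phi(-\delta)/\Phi(\delta)\big)^m\le e^{-m\delta/2},$$
so $\mathbb E\eta\le2/m$. Arms with $\Delta_k\le2\eta$ cost at most $2\eta T$ in total. If $\Delta_k>2\eta$, Lemma 1 confines all pulls to $\mathcal C(\mu^*-\Delta_k/2)$. The expected number of cells of arm $k$ in that set is $m/(2\Phi(\Delta_k/2)-1)\le3m/\Delta_k$. Therefore $\mathcal R_T\le4T/m+3Km\le10\sqrt{KT}$. ∎

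**Corollary 1.** *Let Assumption 2 hold with $f$ 1-Lipschitz, and allow any initial grid of $I$ equal cells with $\log T\le I\le T/4$. The optimal worst-case regret over such grids and all averaging indices is $\Theta(T\log\log T/\log^3T)$. The last-reward index attains $O(T^{2/3})$.*

*Proof.* **For the lower bound**, apply Theorem 2 with $m=\lceil I/\log T\rceil$, so that $I/m\asymp\log T$. An interval of $m$ consecutive cells has length at least $1/\log T\ge2\Delta$. It therefore supports a 1-Lipschitz tent of height $\Delta$.

**For the upper bounds**, use $K$ equal intervals as arms, and let $\mu_k$ be the supremum of $f$ on arm $k$. Compared with constant means $\mu_k$ and the same noise, each index falls by an amount in $[0,1/K]$. The proofs of Theorems 3 and 4 thus hold with $\eta+1/K$ in place of $\eta$. Each pull also costs at most $1/K$ more, so the regret increases by $O(T/K)$. Take $K=\lceil\log^3T\rceil$ and $K=\lceil T^{1/3}\rceil$, respectively. ∎

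## V. Related Work

**Bandits with Adaptive Partitions.** The optimal regret exponent for Lipschitz bandits on an interval is $2/3$ [11]. HOO [12] expands a node in every round, but scores a region using rewards pooled over its descendants. The methods of [4] inherit estimates and delay splitting. Neither analysis covers immediate splitting with ancestral averages. Theorem 4 is close in spirit to birth-and-death urn designs [13], where a success duplicates a ball and a failure removes it.

**Search in Random Trees.** The quantity $\gamma$ is the Hammersley–Kingman–Biggins speed, and the ray construction in Theorem 1 is classical [14]. Karp and Pearl [8], Aldous [15] and Pemantle [9] study the cost of finding a high-valued path in one random tree. Our problem concerns how a search divides its effort among trees with different means. Lemma 1 is the basic principle of invasion percolation, and the marks in $\Psi_H$ are the ghost field of percolation theory.

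**Killed Branching Processes.** For branching Brownian motion with a linear barrier, Berestycki, Berestycki and Schweinsberg located the critical head start [16]. They also established the $\log^3N$ genealogical time scale for populations of size $N$ [17], predicted by Brunet, Derrida, Mueller and Munier. These results suggest the exponent in Theorem 3. Bachmann [18] used log-concavity in the recursion for the extreme position of a branching random walk. Theorem 2 requires control of total population size under an arbitrary barrier, which (3) provides. To our knowledge, that inequality and the regret characterization are new.

## VI. Conclusion

Splitting at every pull makes inherited averages select for favorable noise. P-UCBV consequently optimizes a risk-seeking objective. Even with equal Gaussian noise, the best averaging index has regret $\Theta(T\log K/\log^3T)$, whereas the last reward alone suffices for the minimax rate.

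These results are asymptotic and assume stationary rewards, so they do not contradict the 100-round training experiments of [1]. Theorem 1 includes the changing bonus and elimination rule of P-UCBV. The sharp rate concerns fixed averaging indices without elimination, and we do not claim it for arbitrary round-dependent indices.
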